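\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Var}{\mathrm{Var}}

\title{A Short Proof of the Minimax Risk Ratio for Weighted Stochastic Estimators: A Variance Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When simulation outputs are biased, as in finite-difference gradient estimation, a weighted combination of runs at different tuning parameters can beat the sample average whatever the model constants are. Lam, Zhang and Zhang determined the best worst-case asymptotic ratio of mean square errors for such combinations, and found weights with two decay rates that attain it. Their proof goes through several non-convex programs over the weights. We give a short proof of the whole theorem, including the optimality of their particular weights, under the same assumptions. The lower bound is one application of the Cauchy--Schwarz inequality to the variance. It is attained because one component of the weights minimizes the variance, while the other adjusts the bias and adds negligible noise. The argument also shows that the first-order bias can be removed entirely without losing minimax optimality.
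\end{abstract}

\noindent\emph{Key words:} biased simulation, minimax risk ratio, inverse-variance weighting, finite difference

\section{Introduction}\label{sec:intro}

We consider the estimation of a number $\theta$ from independent simulation runs of the form
\begin{equation}\label{output}
\hat\theta(\delta)=\theta+b(\delta)+v(\delta),
\end{equation}
where the bias $b(\delta)$ has order $\delta^{q_1}$ and the centered noise $v(\delta)$ has order $\delta^{-q_2}$. A central finite difference with step $\delta$ is the standard example, with $q_1=2$ and $q_2=1$. The usual estimator averages $n$ runs at a single $\delta$. The exponents determine how fast this $\delta$ should shrink with $n$, but the best multiplicative constant depends on features of the model that the user rarely knows.

\citet{LZZ} proposed to use instead a weighted sum $\sum_jw_j\hat\theta_j(\delta_j)$ along a decreasing sequence $\delta_j$, whose multiplicative constant is at most $K$ times that of the usual estimator. They compare the two estimators by the limiting ratio of mean square errors (MSEs), maximized over models and minimized over designs, and call the result the \emph{asymptotic minimax risk ratio} (AMRR). Their main theorem says that the AMRR equals
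\[
\frac{q_1}{q_1+q_2}\,\frac{1}{K^{2q_2}},
\]
and that it is attained by weights that are a sum of two powers of the run index. For central differences and $K=1$, this saves one third of the asymptotic MSE in every model.

Our contribution is a simpler proof. The original one treats the problem as a balance between squared bias and variance. It solves a non-convex program over balanced weights, and then uses three further programs and a case analysis to exclude all other weights. We observe that \emph{the variance alone determines the AMRR}. The adversary may choose a model with almost no bias, and in such a model the Cauchy--Schwarz inequality bounds the performance of all weights at once. What remains is to evaluate the proposed weights, which takes two linear equations and a two-sided bound on one scalar.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} states the theorem and explains the argument. Section~\ref{sec:multi} treats vector outputs, and Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs, which use no result from the cited papers.

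\section{Related Literature}\label{sec:lit}

The closest work is \citet{LZZ}, to whom the formulation, the theorem and the optimal weights are due. We reprove Theorem~8 and Corollary~1 of that paper, and its Appendix~C is the only earlier proof we know. Our comparisons refer to the arXiv version; we have not examined the proofs in the journal version. Several ingredients of their proof remain in ours. These are varying $\theta$ to show that the total weight tends to one, noting that the rescaled variance has a limit independent of the bias level, comparing the minimizer of a scalar problem with a feasible point, and absorbing remainders into divergent sums. We dispense with the programs over the weights and their reformulations, the Lagrangian calculation, the asymptotic expansions of an inverse matrix, and the arguments by cases and subsequences.

The tradeoff for the sample average is analyzed by \citet{FG} and \citet{ZS}, and tuning parameters that vary with the run index appear in \citet{GW}. Inverse-variance weighting and the least squares formulas that guide our calculation are classical \citep{Aitken}. In recursive kernel density estimation, inverse-variance weights go back to \citet{Deheuvels}. \citet[Corollary~1]{MPS} find the smallest asymptotic variance in a class of recursive density estimators, and their variance reduction factor is the counterpart of $q_1/(q_1+q_2)$. Cancelling bias by combining two estimators is the idea of Richardson extrapolation and of the generalized jackknife \citep{SGO}. Doing so by regression on a power of the tuning parameter is also known in smoothing (e.g., \citealp{CHLP}).

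Later work on finite differences uses other criteria. \citet{LLZ} study the worst-case MSE itself over a class of functions, and also use the Cauchy--Schwarz inequality in their lower bound for linear estimators. \citet{LLP} estimate the model constants from pilot runs and match the MSE of the best-tuned sample average.

\section{Background and Problem Setting}\label{sec:setting}

Fix $q_1,q_2>0$. Let $\Theta$ be the class of all outputs \eqref{output}, with arbitrary $\theta\in\mathbb R$, that satisfy the following.

\begin{assumption}\label{ass}
There are constants $B\neq0$ and $\sigma^2>0$ such that, as $\delta\to0$:
\begin{enumerate}
\item $b(\delta)=B\delta^{q_1}+o(\delta^{q_1})$.
\item $v(\delta)=\varepsilon(\delta)/\delta^{q_2}$, where each $\varepsilon(\delta)$ has mean zero and finite variance, and $\Var(\varepsilon(\delta))\to\sigma^2$.
\end{enumerate}
\end{assumption}

Fix an integer $n_0\geq0$, and put
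\[
\alpha=\frac{1}{2(q_1+q_2)},\qquad r=\frac{q_1}{q_1+q_2},\qquad\text{so that}\quad 2\alpha q_1=r,\quad 2\alpha q_2=1-r.
\]
The baseline estimator averages $n$ independent runs at $\delta=d(n+n_0)^{-\alpha}$, where $d>0$. Its MSE is
\begin{equation}\label{baseline}
\MSE_0=b(\delta)^2+\frac{\Var(\varepsilon(\delta))}{n\delta^{2q_2}}
=\big(B^2d^{2q_1}+\sigma^2d^{-2q_2}+o(1)\big)\,n^{-r}.
\end{equation}
A general weighted estimator is specified by a constant $\tilde d>0$ and a deterministic real triangular array $W=(w_{j,n})$. It combines independent runs as
\[
\hat\theta_n^{gen}=\sum_{j=1}^nw_{j,n}\,\hat\theta_j(\delta_j),\qquad \delta_j=\tilde d\,(j+n_0)^{-\alpha}.
\]
The weights may be negative and need not sum to one. With $\MSE_1=E(\hat\theta_n^{gen}-\theta)^2$, define
\[
R^{gen}(\hat\theta(\cdot),d,\tilde d,W)=\limsup_{n\to\infty}\frac{\MSE_1}{\MSE_0}.
\]
The designer picks $W$ from the set $\mathcal W$ of all arrays. Given $K>0$, the designer also picks a rule $\tilde d=g(d)$ from the set $\mathcal F_K$ of functions satisfying $0<g(d)\leq Kd$ for all $d>0$.

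\section{General Weighted Estimators}\label{sec:main}

Section~\ref{sec:statement} states the theorem and two consequences. Section~\ref{sec:idea} describes the idea of the proof.

\subsection{Minimax Ratio and Two-Decay Weights}\label{sec:statement}

To first order, the bias and the inverse variance of run $j$ are proportional to
\[
x_j=(j+n_0)^{-r/2}\qquad\text{and}\qquad p_j=(j+n_0)^{r-1},
\]
respectively. All sums below run over $j=1,\dots,n$, and we usually suppress the dependence on $n$. Writing $\phi(\kappa)=\sum_j(j+n_0)^{-\kappa}$, set
\[
S=\sum_jp_j=\phi(1-r),\qquad M=\sum_jp_jx_j=\phi(1-r/2),\qquad H=\sum_jp_jx_j^2=\phi(1).
\]
For $a\in\mathbb R$, define the two-decay weights
\begin{equation}\label{weights}
w_{j,n}(a)=\lambda_1p_jx_j+\lambda_2p_j
=\frac{\lambda_1}{(j+n_0)^{(q_1+2q_2)/(2(q_1+q_2))}}+\frac{\lambda_2}{(j+n_0)^{q_2/(q_1+q_2)}},
\end{equation}
where
\begin{equation}\label{lambda}
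\begin{bmatrix}\lambda_1\\\lambda_2\end{bmatrix}
=\begin{bmatrix}\xi_{11}&\xi_{12}\\\xi_{21}&\xi_{22}\end{bmatrix}\begin{bmatrix}a\\1\end{bmatrix},
\qquad
\begin{bmatrix}\xi_{11}&\xi_{12}\\\xi_{21}&\xi_{22}\end{bmatrix}
=\begin{bmatrix}H&M\\M&S\end{bmatrix}^{-1}.
\end{equation}
Finally, let $Q(a)=\xi_{11}a^2+2\xi_{12}a+\xi_{22}$ and $L=K^{2(q_1+q_2)}$.

\begin{theorem}[\citealp{LZZ}]\label{main}
Under Assumption~\ref{ass}, the following hold for every $K>0$.
\begin{enumerate}
\item The AMRR is
\begin{equation}\label{amrr}
\min_{g(\cdot)\in\mathcal F_K,\,W\in\mathcal W}\ \sup_{\hat\theta(\cdot)\in\Theta,\,d>0}R^{gen}(\hat\theta(\cdot),d,g(d),W)=\frac{q_1}{q_1+q_2}\,\frac{1}{K^{2q_2}}.
\end{equation}
\item For all large $n$, the problem
\begin{equation}\label{scalar}
\min_{a:\ Q(a)\leq La^2}\ |a|^{2q_2/(q_1+q_2)}\,Q(a)^{q_1/(q_1+q_2)}
\end{equation}
has an optimal solution. For any choice of optimal solutions $a^*=a_n^*$, the array $W^*=(w_{j,n}(a^*))$ and the rule $g(d)=Kd$ attain the minimum in \eqref{amrr}. No other rule $g(\cdot)$ attains it.
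\end{enumerate}
\end{theorem}

The finitely many rows of $W^*$ left undefined can be filled in arbitrarily. For this design the proof shows that $\MSE_1/\MSE_0$ converges to the value in \eqref{amrr} in every model and for every $d$, so the supremum is a maximum. Knowing $d$ in advance does not help the designer:

\begin{corollary}[\citealp{LZZ}]\label{fixed}
For each fixed $d>0$, the minimum of $\sup_{\hat\theta(\cdot)\in\Theta}R^{gen}(\hat\theta(\cdot),d,\tilde d,W)$ over $0<\tilde d\leq Kd$ and $W\in\mathcal W$ equals $rK^{-2q_2}$. It is attained by $\tilde d=Kd$ and $W^*$.
\end{corollary}

The same calculation gives a family of minimax weights, of which $W^*$ is one endpoint.

\begin{corollary}\label{family}
Suppose that $Sa_n^2\to c\in[0,\infty)$, and let $W=(w_{j,n}(a_n))$. Then
\begin{equation}\label{profile}
R^{gen}(\hat\theta(\cdot),d,Kd,W)=\frac{r}{K^{2q_2}}\cdot\frac{cL\,B^2d^{2q_1}+\sigma^2d^{-2q_2}}{B^2d^{2q_1}+\sigma^2d^{-2q_2}}.
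\end{equation}
Hence $W$, together with $g(d)=Kd$, attains the AMRR if and only if $c\leq1/L$.
\end{corollary}

The array $W^*$ corresponds to $c=1/L$. The choice $a_n=0$ does not depend on $K$, needs no optimization, and has a strictly smaller asymptotic risk ratio than $W^*$ in every model.

\subsection{Variance Minimization and Bias Adjustment}\label{sec:idea}

Ignore the remainders in Assumption~\ref{ass} for the moment. The variance of $\hat\theta_n^{gen}$ is then proportional to $\sum_jw_{j,n}^2/p_j$. For weights that sum to one this is at least $1/S\sim rn^{-r}$, with equality for the inverse-variance weights $p_j/S$. This explains the factor $r$ in \eqref{amrr}. The factor $K^{-2q_2}$ is the noise reduction from taking $\tilde d$ as large as permitted.

The inverse-variance weights can have too much bias, and the first term of \eqref{weights} corrects it. The sum $\sum_jp_jx_j(\hat\theta_j(\delta_j)-\theta)$ has mean of order $H\sim\log n$, but standard deviation only of order $\sqrt H$. A small multiple of it therefore acts almost as a deterministic shift, which can move the bias to any level of order $n^{-r/2}$.

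Equivalently, fit a line to the points $(x_j,\hat\theta_j(\delta_j))$ by least squares with weights $p_j$. The estimator given by \eqref{weights} is the height of this line at $x=a$. Up to a constant factor, its variance is given by the textbook formula
\[
Q(a)=\frac1S+\frac{(a-M/S)^2}{H-M^2/S}.
\]
For $a=O(n^{-r/2})$, the ratio of the second term to the first is $O(1/\log n)$. All such $a$ thus give the minimal variance in the limit, and \eqref{scalar} serves only to select the bias.

\section{Multivariate Generalizations}\label{sec:multi}

The proof also covers the vector setting of \citet{LZZ}. Let $\theta$, $B$ and $\varepsilon(\delta)$ take values in $\mathbb R^k$, with $B\neq0$ and $\mathrm{Cov}(\varepsilon(\delta))\to\Sigma$, where $\mathrm{tr}(\Sigma)>0$. Keep scalar weights, and measure error by the expected squared Euclidean distance.

\begin{corollary}\label{multi}
Theorem~\ref{main} and Corollaries~\ref{fixed} and~\ref{family} hold in this setting, with $\|B\|^2$ and $\mathrm{tr}(\Sigma)$ in place of $B^2$ and $\sigma^2$.
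\end{corollary}

\section{Conclusion}\label{sec:conclusion}

The AMRR of general weighted estimators is the variance ratio of inverse-variance weighting. No weights can improve on it when the bias is small, and the two-decay weights reach it in every model because they adjust the bias at a vanishing cost in variance. That cost vanishes only logarithmically, so Corollary~\ref{family} does not rank the minimax weights at practical budgets. Choosing among them would require a finite-sample analysis.

\appendix

\section{Proofs for Section~\ref{sec:main}}

Comparison with integrals gives
\begin{equation}\label{sums}
S\sim\frac{n^r}{r},\qquad M\sim\frac{2n^{r/2}}{r}=O(\sqrt S),\qquad H\sim\log n.
\end{equation}
We begin with the lower bound.

\begin{lemma}\label{lower}
For all $d,\tilde d>0$ and $W\in\mathcal W$, we have $\sup_{\hat\theta(\cdot)\in\Theta}R^{gen}(\hat\theta(\cdot),d,\tilde d,W)\geq r\,(d/\tilde d)^{2q_2}$.
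\end{lemma}

\begin{proof}
We may assume that the supremum is finite, so that $\MSE_1\to0$ in every model. Take $b(\delta)=B\delta^{q_1}$ and $\varepsilon(\delta)$ standard normal. The biases of $\hat\theta_n^{gen}$ under $\theta=1$ and $\theta=0$ both tend to zero, and they differ by $\sum_jw_{j,n}-1$. Hence $\sum_jw_{j,n}\to1$. By the Cauchy--Schwarz inequality and \eqref{sums},
\[
\tilde d^{2q_2}\,\MSE_1\geq\tilde d^{2q_2}\,\Var(\hat\theta_n^{gen})=\sum_j\frac{w_{j,n}^2}{p_j}\geq\frac{\big(\sum_jw_{j,n}\big)^2}{S}\sim rn^{-r}.
\]
Dividing by \eqref{baseline} gives $R^{gen}\geq r\tilde d^{-2q_2}/(B^2d^{2q_1}+d^{-2q_2})$. Now let $B\to0$.
\end{proof}

We turn to the two-decay weights. Put $D=H-M^2/S$. By \eqref{sums}, $D\sim H\to\infty$. In particular, the matrix inverted in \eqref{lambda} has determinant $SD>0$ for large $n$. The coefficients solve
\begin{equation}\label{system}
H\lambda_1+M\lambda_2=a,\qquad M\lambda_1+S\lambda_2=1,
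\end{equation}
and eliminating $\lambda_2$ yields
\begin{equation}\label{solved}
\lambda_1=\frac{a-M/S}{D},\qquad \lambda_2=\frac{1-M\lambda_1}{S},\qquad
Q(a)=a\lambda_1+\lambda_2=\frac1S+\frac{(a-M/S)^2}{D}\geq\frac1S.
\end{equation}
Since $M=O(\sqrt S)$, it follows that
\begin{equation}\label{orders}
a=O\Big(\frac{1}{\sqrt S}\Big)\quad\Longrightarrow\quad
\lambda_1=O\Big(\frac{1}{H\sqrt S}\Big),\qquad S\lambda_2\to1,\qquad SQ(a)\to1.
\end{equation}

\begin{lemma}\label{risk}
If $a=a_n=O(S^{-1/2})$, then for every model in $\Theta$ and every $\tilde d>0$, the weights $w_{j,n}(a)$ give
\[
\MSE_1=B^2\tilde d^{2q_1}a^2+\frac{\sigma^2\tilde d^{-2q_2}+o(1)}{S}.
\]
\end{lemma}

\begin{proof}
Let $v_j$ be the noise of run $j$, and put $\beta=B\tilde d^{q_1}$ and $\tau^2=\sigma^2\tilde d^{-2q_2}$. By Assumption~\ref{ass}, $b(\delta_j)/x_j\to\beta$ and $p_j\Var(v_j)\to\tau^2$ as $j\to\infty$. We use the Stolz--Ces\`aro rule: if $u_j>0$, $\sum_ju_j\to\infty$ and $y_j\to y$, then $\sum_ju_jy_j=(y+o(1))\sum_ju_j$. By \eqref{sums}, it applies with $u_j$ equal to $p_j$, $p_jx_j$ or $p_jx_j^2$.

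The second equation in \eqref{system} says that the weights sum to one. The bias is therefore
\[
\lambda_1\sum_jp_jx_jb(\delta_j)+\lambda_2\sum_jp_jb(\delta_j)
=(\beta+o(1))H\lambda_1+(\beta+o(1))M\lambda_2=\beta a+o(S^{-1/2}).
\]
The last step uses the first equation in \eqref{system}, and the fact that $H\lambda_1$ and $M\lambda_2$ are both $O(S^{-1/2})$ by \eqref{sums} and \eqref{orders}.

The noise is $\lambda_1\sum_jp_jx_jv_j+\lambda_2\sum_jp_jv_j$. By independence of the runs and \eqref{orders}, its two terms have variances
\[
(\tau^2+o(1))H\lambda_1^2=o\Big(\frac1S\Big)\qquad\text{and}\qquad(\tau^2+o(1))S\lambda_2^2=\frac{\tau^2+o(1)}{S}.
\]
By the triangle inequality in $L_2$, the noise has variance $(\tau^2+o(1))/S$. Adding the squared bias completes the proof.
\end{proof}

These two lemmas already give the value of the AMRR, by taking $a=0$ and $\tilde d=Kd$. The next one is needed only for the particular weights $W^*$.

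\begin{lemma}\label{minimizer}
Problem \eqref{scalar} has an optimal solution for all large $n$, and any sequence of optimal solutions satisfies $S(a^*)^2\to1/L$.
\end{lemma}

\begin{proof}
The objective multiplied by $S$ is $F(a)=(Sa^2)^{1-r}(SQ(a))^r$, and $F(a)\geq(Sa^2)^{1-r}$ by \eqref{solved}. Fix $c>1/L$ and let $\bar a=\sqrt{c/S}$. By \eqref{orders}, $SQ(\bar a)\to1<Lc=LS\bar a^2$, so $\bar a$ is feasible for large $n$. A minimizer then exists, because the feasible set is closed and $F$ is continuous and tends to infinity with $|a|$. Feasibility of a minimizer gives $LS(a^*)^2\geq SQ(a^*)\geq1$. Hence
\[
(1/L)^{1-r}\leq\big(S(a^*)^2\big)^{1-r}\leq F(a^*)\leq F(\bar a)\longrightarrow c^{1-r}.
\]
Letting $c$ decrease to $1/L$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} and Corollaries~\ref{fixed} and~\ref{family}]
Suppose that $Sa_n^2\to c<\infty$ and $\tilde d=Kd$. Lemma~\ref{risk} gives
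\[
S\cdot\MSE_1\to K^{-2q_2}\big(cL\,B^2d^{2q_1}+\sigma^2d^{-2q_2}\big),
\]
while $S\cdot\MSE_0\to(B^2d^{2q_1}+\sigma^2d^{-2q_2})/r$ by \eqref{baseline} and \eqref{sums}. This proves \eqref{profile}. By Lemma~\ref{minimizer}, the array $W^*$ has $cL=1$, so its risk ratio is $rK^{-2q_2}$ in every model and for every $d$.

Conversely, by Lemma~\ref{lower}, for each $d$ every design with $\tilde d\leq Kd$ has worst-case ratio at least $rK^{-2q_2}$, and strictly more if $\tilde d<Kd$. This proves Theorem~\ref{main} and Corollary~\ref{fixed}. Finally, the supremum of \eqref{profile} over models is $rK^{-2q_2}\max\{cL,1\}$, which completes the proof of Corollary~\ref{family}.
\end{proof}

\section{Proof for Section~\ref{sec:multi}}

\begin{proof}[Proof of Corollary~\ref{multi}]
A scalar model becomes a vector model when we append coordinates that are identically zero, so Lemma~\ref{lower} still holds. The derivations of \eqref{baseline} and Lemma~\ref{risk} use neither $B\neq0$ nor $\sigma^2>0$. They therefore apply to each coordinate of a vector model, and summing over coordinates replaces $B^2$ by $\|B\|^2$ and $\sigma^2$ by $\mathrm{tr}(\Sigma)$. Lemma~\ref{minimizer} does not involve the model, so the preceding proof goes through unchanged.
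\end{proof}

\end{document}
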